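# ETH-Tight Running Times for 2-Stage Stochastic IPs with r Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 2-stage stochastic integer programs with $s$ first-stage variables, $r$ rows per scenario and second-stage entries bounded by $\Delta$. Running times in this abstract omit a factor depending only on $s$ and a polynomial in the input length whose degree does not depend on $s$. All lower bounds assume the Exponential Time Hypothesis (ETH) and sufficiently large $s$.

An algorithm of Ligthart finds an optimal solution in time $2^{O(s(\sqrt r\Delta)^r)}$. The known lower bounds are $2^{\Delta^{1/2-\varepsilon}}$ for one row and $2^{2^{\Omega(r)}}$ for constant $\Delta$. We show that the algorithm is optimal in both regimes. For every fixed $r$, optimization requires time $2^{\Omega(s\Delta^r)}$. For entries in $\{0,\pm1\}$ it requires time $2^{r^{(1/2-o(1))r}}$, even with identical first-stage matrices.

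We also show that feasibility is cheaper by exactly one row when the second-stage variables have no explicit upper bounds. Its complexity is $2^{\Theta(s\Delta^{r-1})}$ for every fixed $r\ge2$ and $\Delta^{\Theta(s)}$ for $r=1$, where the first-stage matrices are arbitrary.

**2012 ACM Subject Classification** Theory of computation → Fixed parameter tractability

**Keywords and phrases** 2-stage, integer programming, ETH, integer cones, quadratic residues

## 1 Introduction

An *integer program* (IP) in standard form is a problem
$$\min\{c^\top z:\ \mathcal Az=b,\ z\ge0,\ z\text{ integral}\}$$
with integer data. The *optimality* problem asks for an optimal solution, and the *feasibility* problem asks whether any solution exists. Both are NP-hard, but they become fixed-parameter tractable for several block structures of $\mathcal A$. This paper asks how fast such algorithms can be for one of these structures.

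### Two-stage Integer Programming

A *2-stage stochastic IP* has the form
$$\min\Big\{c_0^\top x+\sum_{i=1}^n c_i^\top y_i\ :\ A_ix+B_iy_i=b_i\ \ (1\le i\le n),\quad x\in\mathbb Z^s_{\ge0},\ y_i\in\mathbb Z^t_{\ge0}\Big\},\tag{1}$$
where $A_i\in\mathbb Z^{r\times s}$ and $B_i\in\mathbb Z^{r\times t}$. We call $x$ the *first stage* and the $i$-th group of equations a *scenario*. The integer $\Delta\ge1$ bounds the absolute values of the entries of all $B_i$. An instance has *small entries* if $\Delta$ also bounds the entries of all $A_i$. Its encoding length is $|I|$.

Jansen, Pirotton, Tutas and Wambsganz [15] considered one row, nonnegative entries and identical matrices $A_i$. They decide feasibility in time polynomial in $\Delta$. For optimality they obtain the dependence $3^\Delta$ and the lower bound $2^{\Delta^{1/2-\varepsilon}}$. They leave different matrices $A_i$ and several rows for future work.

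For the general problem, Ligthart [20] achieves the running time
$$2^{O(s(\sqrt r\Delta)^r+s^2\log s)}\cdot|I|^{O(1)}.\tag{2}$$
His algorithm tries all residues of $x$ modulo a common multiple of all possible subdeterminants. This raises two questions. Is such an enumeration necessary? And does the gap between feasibility and optimality persist beyond the case of [15]?

### Our contribution

Under ETH, both answers are yes. Put $H_j:=\lfloor(\sqrt j\Delta)^j\rfloor$ and $H_0:=1$. For feasibility, subdeterminants of order $r$ turn out to be irrelevant.

▶ **Theorem 1.** *For arbitrary matrices $A_i$, a randomized algorithm decides feasibility of (1) in time*
$$(2\Delta\log 2s)^{O(s)}|I|^{O(1)}\ \text{ if } r=1,\qquad 2^{O((r+s)H_{r-1})}(\log 2s)^{O(s)}|I|^{O(1)}\ \text{ if } r\ge2.$$
*It becomes deterministic if the factor $(\log 2s)^{O(s)}$ is replaced by $s^{O(s)}$.*

Our main results are matching lower bounds. In the next three theorems, $\delta>0$ and $s_0$ are constants that depend only on the constant in ETH. In particular, they do not depend on $r$.

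▶ **Theorem 2.** *Assuming ETH, feasibility of (1) cannot be decided within the following times.*

- *(a) $O\big((2^{\Delta^{r-1}}|I|)^{\delta s}\big)$, for any fixed $r\ge2$ and $s\ge s_0$, when the $A_i$ are arbitrary.*
- *(b) $(2^{\Delta^{r-1}}s)^{\delta s}|I|^{O(1)}$, for any fixed $r\ge2$, when the entries are small and $s$ is part of the input.*
- *(c) $O\big((\Delta|I|)^{\delta s}\big)$, for $r=1$ and any fixed $s\ge s_0$, when the entries are small and $t$ is part of the input.*

*Parts (a) and (b) hold already for $t=r+1$.*

▶ **Theorem 3.** *Assume ETH, and fix $r\ge1$ and $s\ge s_0$. An optimal solution of (1) cannot be computed in time $O\big((2^{\Delta^r}|I|)^{\delta s}\big)$, even if the entries are small and $t=r+1$.*

Thus, for fixed $r$, no algorithm runs in time $f(s)\,2^{\delta s\Delta^r}|I|^{O(1)}$, whatever the function $f$. The exponent $s\Delta^r$ in (2) is therefore optimal. Moreover, optimality with $r$ rows has the same complexity $2^{\Theta(s\Delta^r)}$ as feasibility with $r+1$ rows.

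The factor $\sqrt r$ in (2) comes from Hadamard's inequality. It is necessary as well.

▶ **Theorem 4.** *Assume ETH, and fix $\varepsilon>0$ and $s\ge s_0$. An optimal solution of (1) cannot be computed in time $O\big((2^{r^{(1/2-\varepsilon)r}}|I|)^{\delta s}\big)$. This holds even if all matrix entries lie in $\{0,\pm1\}$, all $A_i$ are identical and $t=r+1$.*

| Problem | Earlier upper bound | Earlier lower bound | Tight bound |
|---|---|---|---|
| Feasibility, $r=1$ | $2^{O(s\Delta)}$ [20] | – | $\Delta^{\Theta(s)}$ |
| Feasibility, fixed $r\ge2$ | $2^{O(s\Delta^r)}$ [20] | $2^{\Delta^{1/2-\varepsilon}}$ [15] | $2^{\Theta(s\Delta^{r-1})}$ |
| Optimality, fixed $r\ge1$ | $2^{O(s\Delta^r)}$ [20] | $2^{\Delta^{1/2-\varepsilon}}$ [15] | $2^{\Theta(s\Delta^r)}$ |
| Optimality, $\Delta=1$ | $2^{O(sr^{r/2})}$ [20] | $2^{2^{\Omega(r)}}$ [13] | $2^{s\cdot r^{(1/2\pm o(1))r}}$ |

**Table 1** Bounds for arbitrary $A_i$. We omit factors depending only on $s$ and polynomials in $|I|$ of degree independent of $s$. Lower bounds assume ETH. The earlier ones hold for $s=1$, whereas ours need sufficiently large $s$.

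The reductions in [13, 15] encode $\nu$ Boolean variables with moduli of size about $\nu^2$, which causes the exponent $1/2$. In our reductions the moduli do not encode the instance at all. They only force pairs of first-stage variables onto the parabola $v=u^2$, and the primes up to $Q$ can do this for numbers with $\Omega(Q)$ bits. On the parabola, linear inequalities or convex costs can exclude any chosen set of points. This takes $2^{O(Q)}$ scenarios, which is few compared with the $2^{\Omega(sQ)}$ choices for the first stage.

Our reductions use negative entries and several first-stage variables. They do not close the gap for the special case of [15], which we discuss in Section 5.

### 1.1 Related Work

Hemmecke and Schultz [9] gave the first fixed-parameter algorithm for small entries. Klein [18] obtained a doubly exponential bound, and Cslovjecsek et al. [3] improved it using proximity. Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [4] introduced residue guessing and thereby decided feasibility for arbitrary $A_i$. Eisenbrand and Rothvoss [5] extended this to optimality. The bound (2) is [20, Theorem 2] in our notation. It is stated for bounded variables, and such bounds can be added by standard estimates. Fixed-parameter algorithms are now also known for 4-block IPs [14, 19].

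Theorem 1 refines the method of [4]. The holes of an integer cone lie along proper faces, a fact also known in commutative algebra [17]. We use residues only for these faces and leave the lattice condition to linear algebra. This saves one row.

Jansen, Klein and Lassota [13] proved the doubly exponential lower bound, building on Manders and Adleman [21]. Spreading the digits of a large coefficient over several rows is an idea we take from [13]. Hunkenschröder et al. [11] give lower bounds for multi-stage programs. As noted in [20], the modulus of that algorithm must be at least $2^{\Omega(\Delta^r)}$, but this limits only the method.

Hardness from simultaneous incongruences goes back to Stockmeyer and Meyer [24]. Encoding choices by points in convex position in separate planes is familiar from parameterized geometry [7]. We also use Sidon sets in the style of Erdős and Turán [6] and the parity checks of orthogonal Latin square codes [10].

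### 1.2 Overview

Section 2 collects tools and the problems we reduce from. Section 3 treats feasibility and develops the squaring gadget. Section 4 uses the gadget for optimality. Statements marked (✂) are proved in the appendix.

## 2 Preliminaries

We write $[m]:=\{1,\dots,m\}$ and $[m]_0:=[m]\cup\{0\}$. Logarithms are binary. We pad with zero rows and zero columns whenever a construction uses fewer than the prescribed number. Our reductions are deterministic, so they also exclude randomized algorithms under randomized ETH.

A system of linear inequalities in $s$ integer variables can be solved in randomized time $(\log 2s)^{O(s)}$ [22], or deterministic time $s^{O(s)}$ [16], times a polynomial in its encoding length. We also use $\operatorname{lcm}(1,\dots,m)\le3^m$ [8]. The next fact follows from Cramer's rule and Carathéodory's theorem; see the proof of [23, Theorem 17.2].

▶ **Lemma 5.** *Let $G$ be an integer matrix with $m$ columns whose subdeterminants are at most $H\ge1$ in absolute value. Every point of the cone $\{z:Gz\ge0\}$ is a nonnegative combination of at most $m$ integer vectors of this cone with $\ell_\infty$-norm at most $H$.*

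In the *Conflict problem* we are given integers $k,N\ge2$ and a list of *conflicts* $(i,a,j,a')$, where $1\le i<j\le k$ and $a,a'\in[N-1]_0$. We must decide whether there are $a_1,\dots,a_k\in[N-1]_0$ such that no tuple $(i,a_i,j,a_j)$ is a conflict. Its hardness follows from the usual grouping argument [1].

▶ **Lemma 6 (✂).** *Assuming ETH, there are constants $\eta>0$ and $k_0$ such that:*

- *(i) for every fixed $k\ge k_0$, the Conflict problem cannot be solved in time $O(N^{\eta k})$;*
- *(ii) its restriction to instances with $N\le k^{1/3}$ cannot be solved in time $O(k^{\eta k})$.*

▶ **Corollary 7.** *Assume ETH. For every $C\ge1$ there are $\delta>0$ and $s_0$ with the following property. Let $s\ge s_0$ and $k=\lfloor s/2\rfloor$. Suppose that the Conflict problem with $k$ variables reduces in time $O(N^C)$ to instances $I$ of some problem, and that a parameter $P$ of these instances satisfies $P|I|=O(N^C)$. Then that problem cannot be solved in time $O((P|I|)^{\delta s})$.*

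**Proof.** Since $s\le3k$, we would solve the Conflict problem in time $O(N^C+N^{3C\delta k})$. This contradicts Lemma 6(i) if $\delta\le\eta/(3C)$ and $k\ge\max\{k_0,C/\eta\}$. ◀

In every application $C$ is an absolute constant, while the factors hidden in $O(\cdot)$ may depend on the fixed parameters. We may therefore assume that $N$ is large.

In the *Pair Sum problem* we are given integers $k,U$ and a set $E_\ell\subseteq[2U]_0$ for every linear form $\ell$ in
$$\mathcal L:=\{u_i:i\in[k]\}\cup\{u_i+u_j:1\le i<j\le k\}.$$
We must decide whether some $u\in[U]_0^k$ satisfies $\ell(u)\in E_\ell$ for all $\ell\in\mathcal L$.

▶ **Lemma 8 (✂).** *The Conflict problem reduces in time $(kN)^{O(1)}$ to the Pair Sum problem with the same $k$ and $U=3(kN)^3$.*

The last tool removes large coefficients from many variables at once, using few new variables.

▶ **Lemma 9 (✂).** *Let $q$ be a prime, $1\le K<q$ and $m\le q^2$. Given variables $z_1,\dots,z_m$, we can define $Kq$ new variables, each a sum of distinct $z_j$, such that the following holds. For all $j\in[m]$ and $a\in[K]_0$, the term $az_j$ equals a linear form in the old and new variables with coefficients in $\{0,\pm1\}$. The variable $z_{j-1}$ does not occur in this form. The construction takes time $q^{O(1)}$.*

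## 3 Feasibility

### 3.1 Algorithm

Fix a second-stage matrix $B$. After deleting repeated columns, it has $t\le\tau:=(2\Delta+1)^r$ columns. By Hadamard's inequality, its subdeterminants of order at most $j$ are bounded by $H_j$.

Let $B[j]$ be the $j$-th column and $S:=B\mathbb Z^t_{\ge0}$. For $J\subseteq[t]$, let $\Lambda_J$ be the lattice generated by the columns in $J$, and let $\Lambda:=\Lambda_{[t]}$. Define
$$R:=\Delta(r\tau H_r)^2,\qquad M:=(R+1)\cdot\operatorname{lcm}(1,\dots,H_{r-1}),$$
$$\mathcal G:=\{g\in\mathbb Z^r:\ g^\top B\ge0,\ \|g\|_\infty\le rH_r\}.$$
For $g\in\mathcal G$ and a residue $\rho\in(\mathbb Z/M\mathbb Z)^r$, put
$$\gamma_g(\rho):=\min\{g^\top d':\ d'\in S,\ d'\equiv\rho \pmod M\}\in\mathbb Z_{\ge0}\cup\{\infty\}.$$

▶ **Lemma 10.** *A vector $d\in\mathbb Z^r$ lies in $S$ if and only if $d\in\Lambda$ and $g^\top d\ge\gamma_g(d\bmod M)$ for all $g\in\mathcal G$.*

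**Proof.** The conditions are necessary by definition. Suppose that they hold. By Lemma 5, the set $\mathcal G$ generates the cone $\{f:f^\top B\ge0\}$. Since $\gamma_g\ge0$, Farkas' lemma gives $d=B\lambda$ for a real vector $\lambda\ge0$. Put
$$J:=\{j:\lambda_j\ge\tau H_r\},\qquad \mathcal C:=\{f\in\mathbb R^r: f^\top B\ge0,\ f^\top B[j]=0\text{ for } j\in J\}.$$
Let $F\supseteq J$ consist of all $j$ with $f^\top B[j]=0$ for every $f\in\mathcal C$. These are the implicit equalities of $\mathcal C$. Hence the linear span of $\mathcal C$ is the orthogonal complement of the columns in $F$.

By Lemma 5, this span has a basis of integer vectors $f_1,\dots,f_e\in\mathcal C$ with $\|f_l\|_\infty\le H_r$. Their sum $g$ lies in $\mathcal G$, and
$$g^\top d=\sum_{j\notin J}\lambda_j\,g^\top B[j]\le\tau\cdot\tau H_r\cdot r^2H_r\Delta=R.$$
By assumption there is $d'\in S$ with $d'\equiv d\pmod M$ and $g^\top d'\le g^\top d$. For each $l$, the integers $f_l^\top d$ and $f_l^\top d'$ lie in $[0,R]$ and are congruent modulo $M>R$. So they are equal, and $d-d'$ lies in the span of the columns in $F$. We claim that $d-d'\in\Lambda_F$.

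**Case 1: The columns in $F$ have rank $r$.** Then $\mathcal C=\{0\}$ and $F=[t]$. The claim holds because $d,d'\in\Lambda$.

**Case 2: They have rank less than $r$.** If the rank is zero, then $d=d'$. Otherwise, express the integer vector $(d-d')/M$ in a basis chosen from these columns. By Cramer's rule, the coefficients have a common denominator of at most $H_{r-1}$. This denominator divides $M$, which proves the claim.

Next let $j\in F$. By Farkas' lemma, $-B[j]$ lies in the sum of $B\mathbb Q^t_{\ge0}$ and the rational span of the columns in $J$. Thus $-mB[j]\in S+\Lambda_J$ for a positive integer $m$. Adding $(m-1)B[j]$ gives $-B[j]\in S+\Lambda_J$. It follows that $d\in S+\Lambda_F=S+\Lambda_J$. In other words, $d=By$ for an integer vector $y$ with $y_j\ge0$ for all $j\notin J$.

We finish with the rounding argument of Cook et al. [2]. Apply Lemma 5 to the cone of kernel vectors of $B$ that are sign-compatible with $y-\lambda$. It gives $y-\lambda=\sum_{l=1}^t\mu_lz_l$ with $\mu_l\ge0$ and integer vectors $z_l$ of this cone satisfying $\|z_l\|_\infty\le H_r$. The vector
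$$\hat y:=y-\sum_l\lfloor\mu_l\rfloor z_l=\lambda+\sum_l(\mu_l-\lfloor\mu_l\rfloor)z_l$$
is integral and satisfies $B\hat y=d$. Each $\hat y_j$ lies between $\lambda_j$ and $y_j$, so $\hat y_j\ge0$ for $j\notin J$. For $j\in J$ we have $\hat y_j\ge\lambda_j-tH_r\ge0$. Hence $d\in S$. ◀

**Proof of Theorem 1.** The modulus $M$ is the same for all scenarios. Write $\Lambda^i$, $\mathcal G^i$ and $\gamma^i_g$ for the objects belonging to $B_i$, and note that $|\mathcal G^i|\le M^r$. The values $\gamma^i_g(\rho)$ are distances from $0$ in the digraph on $(\mathbb Z/M\mathbb Z)^r$ with arcs $\rho\to\rho+B_i[j]$ of length $g^\top B_i[j]\ge0$. We compute all of them in time $nM^{O(r)}$.

We then try all $M^s$ residues $\bar x$ of the first stage. The set
$$\{x\in\mathbb Z^s:\ x\equiv\bar x \pmod M,\ \ b_i-A_ix\in\Lambda^i\text{ for all }i\}$$
is the projection of the solution set of a linear diophantine system. Using the Hermite normal form [23], we find in polynomial time that it is empty, or we write it as $x_0+L\mathbb Z^{s'}$ with $s'\le s$. By Lemma 10, a point $x$ of this set extends to a feasible solution exactly if
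$$x\ge0\quad\text{and}\quad g^\top(b_i-A_ix)\ge\gamma^i_g\big((b_i-A_i\bar x)\bmod M\big)\quad\text{for all } i\in[n],\ g\in\mathcal G^i.$$
If some right-hand side is infinite, we discard $\bar x$. Otherwise we have a system of linear inequalities in $s'$ integer variables. With [22], the total time is $M^{s+O(r)}(\log 2s)^{O(s)}|I|^{O(1)}$, and [16] gives the deterministic version.

Finally, $\log M=O(H_{r-1}+r\log(2r\Delta))$. This is $O(\log 2\Delta)$ for $r=1$ and $O(H_{r-1})$ for $r\ge2$. ◀

### 3.2 Squaring with Small Primes

By Chebyshev's estimate there is an absolute constant $C_0$ such that, for all $U\ge2$, the product of the odd primes up to
$$Q=Q(U):=\lceil C_0\log U\rceil$$
exceeds $U^2$. We count $0$ as a square modulo $p$.

▶ **Lemma 11.** *Let $u\in[U]_0$ and $v\in[U^2]_0$. Then $v=u^2$ if and only if*
$$v+2au+a^2-\theta\not\equiv0\pmod p\tag{3}$$
*for all odd primes $p\le Q$, all $a\in[p-1]_0$ and all non-squares $\theta\in[p-1]$ modulo $p$.*

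**Proof.** Put $e:=v-u^2$, so that $v+2au+a^2=(u+a)^2+e$. For a fixed prime $p$, the conditions (3) say that adding $e$ maps every square modulo $p$ to a square. This is true if $p\mid e$. If $p\nmid e$, it would make every multiple of $e$, and hence every residue, a square. That is impossible for odd $p$. So (3) holds exactly if all odd primes $p\le Q$ divide $e$. Since $|e|\le U^2$, this means $e=0$. ◀

There are at most $Q^3$ conditions (3), and each is an incongruence on an *affine* form in $(u,v)$. A scenario can compute the remainder of such a form.

▶ **Lemma 12.** *Let $\ell(u,v)$ be an affine form with integer coefficients. Let $D\ge2$, $m\ge1$ and $2\le p<D^m$. There is a scenario with $m$ rows, $m+1$ second-stage variables and all matrix entries at most $D$ in absolute value, such that the following holds for one of its variables $w$. For all $u\in[U]_0$ and $v\in[U^2]_0$, the scenario is feasible and the least possible value of $w$ is $\ell(u,v)\bmod p$.*

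**Proof.** Choose $\alpha,\beta,\kappa\in[p-1]_0$ with $\ell(u,v)\equiv\kappa-\alpha u-\beta v\pmod p$, and put $b:=\kappa+p(U+U^2)$. Let $p_j,\alpha_j,\beta_j$, for $0\le j<m$, be the base-$D$ digits of $p,\alpha,\beta$. The second-stage variables are $y,w,h_1,\dots,h_{m-1}$. With $h_m:=0$, the rows are
$$\begin{aligned}
h_j&=Dh_{j+1}+p_jy+\alpha_ju+\beta_jv\qquad(1\le j<m),\\
b&=Dh_1+p_0y+\alpha_0u+\beta_0v+w.
\end{aligned}\tag{4}$$
For every integer $y\ge0$, the first $m-1$ rows determine nonnegative integers $h_j$. The last row then reads $py+w=b-\alpha u-\beta v$. Its right-hand side is nonnegative and congruent to $\ell(u,v)$ modulo $p$. ◀

We call (4) the *remainder scenario* of $\ell$ modulo $p$. For a fixed number $m$ of rows we always take $D:=\lfloor Q^{1/m}\rfloor+1$. Then $D^m>Q$, and $D^m\le2Q$ once $U$ is large. Consequently,
$$2^{D^m}\le4U^{2C_0}\quad\text{for all sufficiently large }U.\tag{5}$$
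The exponent in (5) does not depend on $m$.

### 3.3 Lower Bounds

**Proof of Theorem 2.** **(a)** Take a Conflict instance and an integer $U\ge N$. The first stage consists of $u_1,\dots,u_k,v_1,\dots,v_k$. We add three kinds of scenarios, writing each inequality as an equation with a second-stage slack variable.

1. For each $i$, we require $u_i\le N-1$ and $v_i\le U^2$.
2. For each $i$ and each condition $\ell(u_i,v_i)\not\equiv0\pmod p$ from (3), we take the remainder scenario of $\ell-1$ with $m=r-1$. We append the row $w\le p-2$.
3. For each conflict $(i,a,j,a')$, we require
$$(v_i-2au_i+a^2)+(v_j-2a'u_j+a'^2)\ge1.\tag{6}$$

A scenario of the second kind is feasible exactly if $(\ell-1)\bmod p\le p-2$, that is, if $\ell\not\equiv0$. By Lemma 11, these scenarios together say that $v_i=u_i^2$ for all $i$. Then (6) becomes $(u_i-a)^2+(u_j-a')^2\ge1$, which excludes precisely the given conflict. So the program is feasible exactly for yes-instances.

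Every scenario has at most $r$ rows and $r+1$ second-stage variables, and we may take $\Delta=D$. The size and the construction time are $(kU)^{O(1)}$. With $U=N$, part (a) follows from (5) and Corollary 7 for $P=2^{\Delta^{r-1}}$.

**(b)** Start from an instance with $N\le k^{1/3}$ and $k$ large. Apply the same construction with $U=\lceil k^{1/3}\rceil$. The only entries that may exceed $D$ are the coefficients $2a$ and $2a'$ in (6).

Let $q$ be the least prime with $q\ge\sqrt k$, and put $K:=2N<q$. Apply Lemma 9 to $u_1,\dots,u_k$. We add its $Kq=O(k^{5/6})$ new variables to the first stage, and we add each defining equation as a scenario. In (6) we replace $2au_i$ and $2a'u_j$ by their forms from Lemma 9. The coefficients are now at most $2\le D$ in absolute value, so the program has small entries.

We have $s\le3k$ and $|I|=k^{O(1)}$. By (5), $2^{\Delta^{r-1}}s\le k^{C}$ for an absolute constant $C$. The running time in (b) is therefore at most $k^{3C\delta k+O(1)}$. This contradicts Lemma 6(ii) if $\delta<\eta/(3C)$.

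**(c)** Pass to a Pair Sum instance by Lemma 8. The first stage is $u_1,\dots,u_k$, with scenarios $u_i\le U$. For each $\ell\in\mathcal L$ add the scenario
$$\sum_{e\in E_\ell}(2U+1+e)\,y_e=2U+1+\ell(u).$$
The right-hand side lies between $2U+1$ and $4U+1$, so every solution has $\sum_e y_e=1$. Thus the scenario is feasible exactly if $\ell(u)\in E_\ell$. All entries are at most $\Delta=4U+1$ in absolute value, and Corollary 7 applies with $P=\Delta$. ◀

The row $w\le p-2$ is only an upper bound on a variable. If such bounds are part of the input and do not count as rows, we can take $m=r$. Parts (a) and (b) then hold with $\Delta^r$ in place of $\Delta^{r-1}$, for every $r\ge1$. Under ETH, Theorem 1 therefore does not extend to programs with upper bounds.

## 4 Optimality

An objective function helps in two ways. It enforces an incongruence without an additional row. It also lets us replace the inequalities (6) by convex costs, which need only the matrix entries $0$ and $\pm1$.

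### 4.1 Fixed Number of Rows

Take a Pair Sum instance, and let $Q=Q(U)$. The first stage is again $u_1,\dots,u_k,v_1,\dots,v_k$, with scenarios $u_i\le U$ and $v_i\le U^2$. The *cost* of a scenario is its minimum objective value for a given first stage. Variables for which no cost is mentioned have cost zero.

**Penalties for the incongruences.** For every integer $z$,
$$\big((z-1)\bmod p\big)+\big((-z-1)\bmod p\big)=\begin{cases}p-2&\text{if }p\nmid z,\\ 2p-2&\text{if }p\mid z.\end{cases}$$
For each $i$ and each condition $\ell(u_i,v_i)\not\equiv0\pmod p$ from (3), we add the remainder scenarios of $\ell-1$ and $-\ell-1$ with $m=r$. In both, the variable $w$ has cost $W:=2k^2U^2$. Together they cost $W(p-2)$ if the condition holds, and $Wp$ more if it fails.

**Convex costs for the instance.** Let $\mathcal L':=\mathcal L\cup\{u_i-u_j:i<j\}$. For $\ell\in\mathcal L'$ and $z\in\mathbb Z$, define
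$$\varphi_\ell(z):=\begin{cases}z^2+1&\text{if }\ell\in\mathcal L\text{ and }z\notin E_\ell,\\ z^2&\text{otherwise.}\end{cases}$$
The second differences of $z^2$ equal $2$, so
$$\omega_{\ell,a}:=\varphi_\ell(a+1)-2\varphi_\ell(a)+\varphi_\ell(a-1)\ge0.$$
For all integers $z\in[-U,2U]$ we have
$$\varphi_\ell(z)=\varphi_\ell(-U)+\big(\varphi_\ell(1-U)-\varphi_\ell(-U)\big)(z+U)+\sum_{a=1-U}^{2U-1}\omega_{\ell,a}\max\{0,z-a\}.\tag{7}$$
Indeed, both sides agree at $-U$ and $1-U$, and they have the same second differences.

For each $\ell\in\mathcal L'$ and each $a$ in this sum, we add the one-row scenario $\ell(u)-y+y'=a$, in which $y$ has cost $\omega_{\ell,a}$. This scenario costs $\omega_{\ell,a}\max\{0,\ell(u)-a\}$. The linear term of (7), evaluated at $z=\ell(u)$, goes into the first-stage objective. Finally, each $v_i$ gets the cost $-(2k-1)$.

▶ **Lemma 13.** *There is an efficiently computable integer $T$ such that the optimum of this program is at most $T$ if and only if the Pair Sum instance has a solution.*

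**Proof.** Every first stage within the bounds is feasible. Let $V(u)$ be the number of $\ell\in\mathcal L$ with $\ell(u)\notin E_\ell$. From $(u_i+u_j)^2+(u_i-u_j)^2=2u_i^2+2u_j^2$ we get
$$\sum_{\ell\in\mathcal L'}\varphi_\ell(\ell(u))=V(u)+(2k-1)\sum_{i=1}^ku_i^2.$$
Let $\Pi(u,v)$ be the sum of the moduli of all violated conditions (3), taken over all $i$. The total cost of the first stage $(u,v)$ is $T+\Phi(u,v)$, where
$$\Phi(u,v)=V(u)+(2k-1)\sum_{i=1}^k(u_i^2-v_i)+W\,\Pi(u,v).$$
Here $T$ is the sum of the base costs $W(p-2)$ minus the sum of the constant terms of the affine parts in (7).

**Case 1: $v_i=u_i^2$ for all $i$.** Then $\Pi(u,v)=0$ by Lemma 11, and $\Phi(u,v)=V(u)$.

**Case 2: $v_i\ne u_i^2$ for some $i$.** Then $\Pi(u,v)\ge1$ by Lemma 11, and $\Phi(u,v)\ge W-(2k-1)kU^2>0$.

Thus $\min\Phi\le0$ exactly if $V(u)=0$ for some $u\in[U]_0^k$. ◀

**Proof of Theorem 3.** Let $k=\lfloor s/2\rfloor$, and combine Lemmas 8 and 13. The program has $2k$ first-stage variables and $O(k^2U+kQ^3)$ scenarios. Each scenario has at most $r$ rows and $r+1$ second-stage variables. All matrix entries are bounded by $\Delta=D$.

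Since $U=3(kN)^3$, the size and the construction time are polynomial in $N$, with degree independent of $r$ and $s$. By (5), the same is true of $P=2^{\Delta^r}$. Corollary 7 completes the proof. ◀

### 4.2 Growing Number of Rows

For Theorem 4 we need remainder scenarios whose moduli are close to the Hadamard bound.

▶ **Lemma 14.** *Let $q$ be a prime, $2\le D<q$ and $2\le p<D^{q^2}$. Then there is a scenario with the property of Lemma 12 that has matrix entries in $\{0,\pm1\}$, has $q^2+D(q+3)$ rows, and has one more second-stage variable than rows.*

**Proof.** Start from (4) with $m=q^2$. Introduce $D$ second-stage copies of each of $y,u,v$, each defined by one equation. Replace every term $p_jy$, $\alpha_ju$ and $\beta_jv$ by a sum of that many copies.

Next apply Lemma 9 with $K=D$ to $h_1,\dots,h_{m-1}$. Add its $Dq$ variables and their defining equations to the scenario, and replace each term $Dh_{j+1}$ by its form. This form does not contain $h_j$, so all coefficients in the row of $h_j$ lie in $\{0,\pm1\}$.

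We have added $D(q+3)$ rows and equally many variables. The new variables are determined by the old ones and are nonnegative. Hence the possible values of $w$ are unchanged. ◀

**Proof of Theorem 4.** Use the reduction of Theorem 3 with the remainder scenarios of Lemma 14. For a prime $q\ge5$, put $D(q):=\lfloor q/\log q\rfloor$. Choose the least such prime with $D(q)^{q^2}>Q$, and take $D=D(q)$. All matrix entries now lie in $\{0,\pm1\}$.

To make the first-stage matrices identical, give each scenario a private copy $x'$ of $x$. Its first $s$ rows say $x-x'=0$, and its other rows use $x'$ in place of $x$. After padding, every $A_i$ is an identity matrix followed by zero rows. We have $t=r+1$ and, as $N\to\infty$,
$$r=q^2+D(q)\cdot(q+3)+s=(1+o(1))q^2.$$

Let $q'$ be the prime preceding $q$. The prime number theorem gives $q'=(1-o(1))q$. By the minimality of $q$,
$$\log Q\ge q'^2\log D(q')=(1-o(1))\,q^2\log q=\big(\tfrac12-o(1)\big)\,r\log r.$$
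For large $N$, it follows that $P:=2^{r^{(1/2-\varepsilon)r}}\le2^Q\le2U^{C_0}$. Also $r=O(\log Q)$, so the size and the construction time remain polynomial in $N$ with an absolute degree. Corollary 7 completes the proof. ◀

Copying the first stage also applies to Theorem 3. For fixed $r>s\ge s_0$, it excludes the running time $O((2^{\Delta^{r-s}}|I|)^{\delta s})$ for programs with identical matrices $A_i$.

## 5 Conclusion

For every fixed number of rows, we determined the dependence on $\Delta$ of both feasibility and optimality under ETH, up to a constant factor in the exponent and in the sense of Table 1. The objective function costs as much as one additional row. For entries in $\{0,\pm1\}$, the Hadamard bound $r^{r/2}$ gives the correct exponent for optimality up to a factor $r^{o(r)}$.

Two questions remain open. First, our lower bounds need sufficiently many first-stage variables, and for fixed $s$ they exclude only polynomial factors of degree up to $\delta s$. In the setting of [15], the scenarios see the first stage through a single number. There the gap between $2^{\Delta^{1/2-\varepsilon}}$ and $3^\Delta$ remains. Second, Theorem 2(b) uses a first stage whose size is exponential in $\Delta^{r-1}$. We do not know whether feasibility with small entries requires time $2^{\Omega(\Delta^{r-1})}$ already for constant $s$.

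## A The Conflict and Pair Sum Problems

**Proof of Lemma 6.** Under ETH there is $\eta_0>0$ such that 3-Coloring on $\nu$ vertices cannot be solved in time $O(2^{\eta_0\nu})$ [12]. Put $\eta:=\eta_0/7$ and $k_0:=\max\{2,\lceil4/\eta_0\rceil\}$.

Given a graph and $k\ge2$, add isolated vertices and split the vertex set into $k$ groups of size $\lceil\nu/k\rceil$. Number the $N=3^{\lceil\nu/k\rceil}$ color assignments of each group by $0,\dots,N-1$. Declare $(i,a,j,a')$ a conflict if assignments $a$ and $a'$ do not properly color the subgraph induced by groups $i$ and $j$. Conflict-free choices correspond to proper 3-colorings. The construction takes time $N^2(k\nu)^{O(1)}$.

(i) For fixed $k\ge k_0$, the construction takes time $O(2^{4\nu/k})$, and $N^{\eta k}=O(3^{\eta\nu})$. Both are $O(2^{\eta_0\nu})$, so an algorithm as in (i) contradicts ETH.

(ii) Take $k:=\lceil\nu/\lfloor\frac14\log_3\nu\rfloor\rceil$. For large $\nu$ we have $N\le\nu^{1/4}\le k^{1/3}$ and $k\log k\le7\nu$. The construction takes polynomial time and $k^{\eta k}\le2^{\eta_0\nu}$, which gives the same contradiction. ◀

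**Proof of Lemma 8.** For $i\in[k]$ and $a\in[N-1]_0$, put $m:=(i-1)N+a$ and $\sigma(i,a):=m+2kNm^2\le U$.

Consider a sum $\sigma(i,a)+\sigma(j,a')$ with $i<j$ and corresponding numbers $m<m'$. Since $m+m'<2kN$, division by $2kN$ leaves the remainder $m+m'$ and the quotient $m^2+m'^2$. These determine $m$ and $m'$, and hence $a$ and $a'$.

Let $E_{u_i}:=\{\sigma(i,a):a\in[N-1]_0\}$. Let $E_{u_i+u_j}$ consist of the sums $\sigma(i,a)+\sigma(j,a')$ for which $(i,a,j,a')$ is not a conflict. The solutions of this instance are exactly the vectors $(\sigma(i,a_i))_{i\in[k]}$ with $a_1,\dots,a_k$ conflict-free. ◀

## B Removing Large Coefficients

**Proof of Lemma 9.** List the points of $\mathbb F_q^2$ column by column, going alternately up and down. Consecutive points then agree in one coordinate. Identify $j\in[m]$ with the $j$-th point.

There are $Kq$ lines with a slope in $\{1,\dots,K\}$. For each such line $L$, define $\xi_L:=\sum_{j\in L\cap[m]}z_j$. Given $j$ and $a$, let $L_1,\dots,L_a$ be the lines through $j$ with slopes $1,\dots,a$. Then
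$$az_j=\sum_{l=1}^a\Big(\xi_{L_l}-\sum_{j'\in(L_l\cap[m])\setminus\{j\}}z_{j'}\Big).$$
The lines meet only in $j$, so no variable occurs twice on the right. None of them is horizontal or vertical, so none contains the point $j-1$. ◀
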